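# A Short Proof of Young's Bound for the Symmetric Successive Overrelaxation Method

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We are concerned with the iterative solution of the linear system

$$Au=b, \tag{1.1}$$

where $A$ is a real symmetric positive definite $N\times N$ matrix with unit diagonal. Write

$$A=I-L-U,\qquad L=U^T, \tag{1.2}$$

with $U$ strictly upper triangular. The symmetric successive overrelaxation method (SSOR method) with relaxation factor $0<\omega<2$ has the iteration matrix

$$\mathscr S_\omega=I-\omega(2-\omega)(I-\omega U)^{-1}(I-\omega L)^{-1}A. \tag{1.3}$$

Let $S(\cdot)$ denote the spectral radius. Young [1, Theorem 3.1] proved that if $S(LU)\le 1/4$ and $\bar\mu=S(L+U)<1$, then

$$S(\mathscr S_{\omega_1})\le\frac{1-s}{1+s},\qquad\text{where}\quad s=\sqrt{\frac{1-\bar\mu}{2}},\quad \omega_1=\frac{2}{1+2s}. \tag{1.4}$$

He deduced that, for the five-point Dirichlet problem with mesh size $h$ on a region in the unit square, acceleration of the SSOR method gives a reciprocal rate of convergence $O(h^{-1/2})$.

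Our main purpose is to give a simpler proof of (1.4). The idea is to attach to a unit eigenvector $v$ the vector $w=\tfrac12v+Uv$. The two hypotheses are used only once, together, to show that $w$ lies in a certain ball. One expansion of a square then shows that the eigenvalue is the squared ratio of the distances from $w$ to two points, and that this is at most $(1-s)/(1+s)$ throughout the ball. The proof also covers the stronger form announced in a note added to [1], where $\bar\mu$ is replaced by the largest eigenvalue of $L+U$. It shows as well that the eigenvalues of $\mathscr S_{\omega_1}$ are real and nonnegative, a fact which [1] takes from Sheldon [2].

A second purpose is to show that this reduction loses nothing. For $0<s<1$ and $\omega=2/(1+2s)$, the bound $S(\mathscr S_\omega)\le(1-s)/(1+s)$ holds if and only if the spectral norm of $\tfrac12I+U$ is at most $\sqrt{1-s^2}$. Both results are proved in Section 3 directly from (1.3). Section 2 derives known facts on acceleration which are needed only for the Dirichlet problem.

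Habetler and Wachspress [3] characterized the optimum relaxation factor by an implicit equation. Young obtained his explicit factor by expressing an eigenvalue through two quadratic forms, estimating them in turn with the aid of a monotonicity argument, and minimizing over $\omega$. The shortest earlier argument that we know is that of Samarskii's alternating triangular method [4, Chap. 10]; see also Konovalov [5], and the related treatments of Axelsson and Barker [6] and Hackbusch [7]. It compares the product of the triangular factors with $A$ from above and from below. We set it beside our proof in Section 3.

The bound can also be deduced by regarding each half of an SSOR step as a Cayley transform and applying an estimate of Giselsson [8, Theorem 7.2] for strongly monotone cocoercive operators. Ryu, Hannah, and Yin [9] derive that estimate by inversion of circles and Stewart's theorem, so the use of circle geometry for bounds of this kind is not new. What we have not met elsewhere is the reduction to the norm of $\tfrac12I+U$, with the resulting necessary and sufficient condition.

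## 2. Second-Degree Methods

The results of this section go back to Frankel [10], Golub [11], and Golub and Varga [12]; their form for a general basic method is that of [1].

Suppose that the solution $\bar u$ of (1.1) satisfies $\bar u=G\bar u+k$, and that the eigenvalues of $G$ lie in a real interval $[\alpha,\beta]$ with $\alpha<\beta<1$. Put

$$G'=\frac{2G-(\alpha+\beta)I}{2-\alpha-\beta},\qquad k'=\frac{2k}{2-\alpha-\beta},\qquad \sigma=\frac{\beta-\alpha}{2-\alpha-\beta}. \tag{2.1}$$

Then $\bar u=G'\bar u+k'$, and the eigenvalues of $G'$ lie in $[-\sigma,\sigma]$. We have $\sigma=2\rho/(1+\rho^2)$, where

$$\rho=\frac{1-\gamma}{1+\gamma},\qquad \gamma=\sqrt{\frac{1-\beta}{1-\alpha}}. \tag{2.2}$$

The stationary second-degree method starts with $u^{(1)}=G'u^{(0)}+k'$ and continues with

$$u^{(n+1)}=(1+\rho^2)(G'u^{(n)}+k')-\rho^2u^{(n-1)}. \tag{2.3}$$

Its error is $u^{(n)}-\bar u=Q_n(G')(u^{(0)}-\bar u)$, where

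$$Q_0=1,\qquad Q_1=y,\qquad Q_{n+1}=(1+\rho^2)yQ_n-\rho^2Q_{n-1}.$$

For $y=\sigma\cos\theta$, the recurrence has the solutions $\rho^n\cos n\theta$ and $\rho^n\sin n\theta$. Matching the initial values gives

$$Q_n(\sigma\cos\theta)=\rho^n\left[\cos n\theta+\frac{1-\rho^2}{1+\rho^2}\cos\theta\,\frac{\sin n\theta}{\sin\theta}\right]. \tag{2.4}$$

Since $|\sin n\theta|\le n|\sin\theta|$, the largest modulus is obtained as $\theta\to0$, and

$$\max_{|y|\le\sigma}|Q_n(y)|=\rho^n\left[1+n\,\frac{1-\rho^2}{1+\rho^2}\right]. \tag{2.5}$$

The semi-iterative method uses $T_n(y/\sigma)/T_n(1/\sigma)$ in place of $Q_n(y)$, where $T_n$ is the Chebyshev polynomial. As $1/\sigma=\tfrac12(\rho+\rho^{-1})$, the corresponding maximum is $2\rho^n/(1+\rho^{2n})$. The asymptotic average rate of convergence is defined as the limit of $-1/n$ times the logarithm of the maximum. For the two methods it is therefore

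$$R_{\rm SD}=R_{\rm SI}=-\log\rho=\log\frac{1+\gamma}{1-\gamma}. \tag{2.6}$$

## 3. The SSOR Method

We use the inner product $(u,v)=\sum_i\bar u_iv_i$ and the associated vector and matrix norms. The choice $M=\bar\mu$ in the following theorem gives (1.4). Taking for $M$ the largest eigenvalue of $L+U$ gives the stronger form announced in [1].

**Theorem 3.1 (Young).** *Let $A$ be as in (1.1) and (1.2). Suppose that $S(LU)\le1/4$ and that no eigenvalue of $L+U$ exceeds $M$, where $M<1$. Let*

$$s=\sqrt{\frac{1-M}{2}},\qquad \omega=\frac{2}{1+2s},\qquad q=\frac{1-s}{1+s}.$$

*Then all eigenvalues of $\mathscr S_\omega$ lie in $[0,q]$.*

*Proof.* Let $\mathscr S_\omega v=\lambda v$ with $\|v\|=1$, and put $w=\tfrac12v+Uv$ and $a=(v,Av)$. By the hypotheses,

$$\|w\|^2=\tfrac14+\tfrac12(v,(L+U)v)+(v,LUv)\le\tfrac12(1+M)=1-s^2. \tag{3.1}$$

Thus $\|w\|^2=1-s^2-\varepsilon$ with $\varepsilon\ge0$. Since $2\operatorname{Re}(v,w)=2-a$, we have for either sign

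$$\|(1\pm s)v-w\|^2=(1\pm s)^2-(1\pm s)(2-a)+\|w\|^2=(1\pm s)a-\varepsilon. \tag{3.2}$$

By (1.3), $(1-\lambda)(I-\omega L)(I-\omega U)v=\omega(2-\omega)Av$. Here $2-\omega=2s\omega$, and $(I-\omega U)v=\omega[(1+s)v-w]$ is nonzero. Taking the inner product with $v$ and using (3.2), we get

$$\lambda=1-\frac{2sa}{\|(1+s)v-w\|^2}=\frac{(1-s)a-\varepsilon}{(1+s)a-\varepsilon}. \tag{3.3}$$

The numerator and denominator are the squares (3.2), so $\lambda\ge0$. The numerator is at most $(1-s)a-q\varepsilon$, which is $q$ times the denominator, so $\lambda\le q$. ∎

In geometric terms, (3.2) and (3.3) say that

$$\lambda=\frac{\|w-(1-s)v\|^2}{\|w-(1+s)v\|^2}. \tag{3.4}$$

The points $(1-s)v$ and $(1+s)v$ are inverse with respect to the sphere of radius $\sqrt{1-s^2}$ about the origin. This is therefore a sphere of Apollonius: the ratio (3.4) equals $q$ on it and is smaller inside. The picture also supplies the relaxation factor without any minimization, since $s$ is read off from the radius in (3.1).

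For comparison, we state the argument of [4] in the present notation, with the parameter fixed in advance. With $R=\tfrac12I-U$ and $B=(sI+R)^T(sI+R)$, one establishes the four matrix inequalities

$$2s^2I\le A,\qquad R^TR\le\tfrac12A,\qquad B\le(1+s)A,\qquad 2sA\le B.$$

The third follows from the first two by expanding $B$, and the fourth from a different expression for $B$. One then transfers the last two to the spectrum of $\mathscr S_\omega=I-2sB^{-1}A$. That argument is already short, and it is algebraically related to ours, for

$$\varepsilon=\tfrac12(v,(A-2s^2I)v)+(v,(\tfrac12A-R^TR)v).$$

The saving comes from the fact that this combination depends only on the length of $w$. The four comparisons with $A$ are thereby replaced by the one estimate (3.1) and the one identity (3.2), which gives both ends of the spectrum.

Since (3.2) is an identity, the proof can be reversed. No assumption on $S(LU)$ or $\bar\mu$ is needed for this.

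**Theorem 3.2.** *Let $A$ be as in (1.1) and (1.2), and let $c=\|\tfrac12I+U\|$. For any $0<s<1$, put $\omega=2/(1+2s)$ and $q=(1-s)/(1+s)$. Then $S(\mathscr S_\omega)$ is less than, equal to, or greater than $q$ according as $c^2$ is less than, equal to, or greater than $1-s^2$.*

*Proof.* Formula (3.4) does not depend on the sign of $\varepsilon$, so the eigenvalues of $\mathscr S_\omega$ are nonnegative. Let

$$W=\tfrac12I+U,\qquad F=(1+s)I-W,\qquad E=(1-s^2)I-W^TW.$$

Identity (3.2) holds for every unit vector $v$, with $\varepsilon=(v,Ev)$. Hence $F^TF=(1+s)A-E$. Eliminating $A$ from $\mathscr S_\omega=I-2s(F^TF)^{-1}A$ gives

$$F\mathscr S_\omega F^{-1}=qI-(1-q)(F^{-1})^TEF^{-1}. \tag{3.5}$$

Thus $q-S(\mathscr S_\omega)$ has the sign of the least eigenvalue of $(F^{-1})^TEF^{-1}$. By congruence, this is the sign of the least eigenvalue of $E$, which is $1-s^2-c^2$. ∎

In particular, whenever $c<1$ we have the exact value

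$$S(\mathscr S_\omega)=\frac{1-\sqrt{1-c^2}}{1+\sqrt{1-c^2}}\qquad\text{for}\quad\omega=\frac{2}{1+2\sqrt{1-c^2}}. \tag{3.6}$$

As with $\omega_1$, this factor need not be the optimum one.

We conclude by recovering Young's application. Let $R_h$ be a nonempty set of mesh points $(ih,jh)$ which, together with their four neighbors, lie in the closed unit square. At each point of $R_h$ the unknown is to equal the mean of its four neighboring values, with values outside $R_h$ prescribed. Number the points from left to right, taking the rows from bottom to top. Then $U=\tfrac14(X+Y)$, where

$$(Xv)(x,y)=v(x+h,y),\qquad (Yv)(x,y)=v(x,y+h),$$

and $v$ is taken to be zero outside $R_h$. Since $\|X\|,\|Y\|\le1$, we have $S(LU)=\|U\|^2\le1/4$.

The matrix $X+X^T$ has one diagonal block for each maximal horizontal run of points of $R_h$. A run of $m$ points satisfies $(m+1)h\le1$. Its block has the eigenvectors $\bigl(\sin\frac{ij\pi}{m+1}\bigr)_{i=1}^m$, $1\le j\le m$, with eigenvalues

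$$2\cos\frac{j\pi}{m+1}\le2\cos\pi h.$$

The same bound holds for $Y+Y^T$, by considering vertical runs. As both matrices are symmetric, no eigenvalue of $L+U$ exceeds $\cos\pi h$. Hence $A$ is positive definite, and Theorem 3.1 applies with

$$M=\cos\pi h,\qquad s=\sin\frac{\pi h}{2},\qquad\omega=\frac{2}{1+2\sin(\pi h/2)}. \tag{3.7}$$

We may now take $G=\mathscr S_\omega$, $\alpha=0$, and $\beta=q$ in Section 2. Then $\gamma^2=2s/(1+s)\sim\pi h$ as $h\to0$, and (2.6) gives

$$R_{\rm SD}=R_{\rm SI}\sim2\sqrt{\pi h}. \tag{3.8}$$

Both accelerated methods therefore have reciprocal rate $O(h^{-1/2})$, whatever the shape of $R_h$.

## References

1. D. M. Young, Second-degree iterative methods for the solution of large linear systems, *J. Approximation Theory* **5** (1972), 137–148.
2. J. Sheldon, On the numerical solution of elliptic difference equations, *Math. Tables Aids Comput.* **9** (1955), 101–112.
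3. G. J. Habetler and E. L. Wachspress, Symmetric successive overrelaxation in solving diffusion difference equations, *Math. Comp.* **15** (1961), 356–362.
4. A. A. Samarskii and E. S. Nikolaev, "Numerical Methods for Grid Equations, Vol. II: Iterative Methods," Birkhäuser, Basel, 1989.
5. A. N. Konovalov, To the theory of the alternating triangle iteration method, *Siberian Math. J.* **43** (2002), 439–457.
6. O. Axelsson and V. A. Barker, "Finite Element Solution of Boundary Value Problems: Theory and Computation," Academic Press, Orlando, FL, 1984.
7. W. Hackbusch, "Iterative Solution of Large Sparse Systems of Equations," 2nd ed., Springer, Cham, 2016.
8. P. Giselsson, Tight global linear convergence rate bounds for Douglas–Rachford splitting, *J. Fixed Point Theory Appl.* **19** (2017), 2241–2270; arXiv:1506.01556.
9. E. K. Ryu, R. Hannah, and W. Yin, Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry, *Math. Program.* **194** (2022), 569–619; arXiv:1902.09788.
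10. S. P. Frankel, Convergence rates of iterative treatments of partial differential equations, *Math. Tables Aids Comput.* **4** (1950), 65–75.
11. G. H. Golub, "The Use of Chebyshev Matrix Polynomials in the Iterative Solution of Linear Systems Compared with the Method of Successive Overrelaxation," doctoral thesis, University of Illinois, Urbana, IL, 1959.
12. G. H. Golub and R. S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second-order Richardson iterative methods, I, II, *Numer. Math.* **3** (1961), 147–168.
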